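# The exact price of a parametric start for asymmetric kernel density estimation under absolute error

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much a density estimator must lose elsewhere if it removes the bias of a kernel estimator on a parametric model. The price is the limiting worst-case ratio of mean integrated absolute errors. The model is compact and regular, and the smoothing parameter is nonrandom and of the usual order. The smallest price is found exactly relative to the ordinary beta and gamma kernel estimators and the Jones–Linton–Nielsen beta kernel estimator. It exceeds one whenever the leading bias is changed, whereas the leading variance can be removed for free. The price of switching to the parametric fit is paid in full when departures from the model have Hölder smoothness at most $m$, the number of kernel steps, and it disappears above $m$. Relative to the Hjort–Glad and Jones–Signorini–Hjort beta kernel estimators, the switch is free over all densities. For the beta kernel, the model densities are assumed smooth and bounded away from zero.

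*MSC:* 62G07; 62G20; 62C20

*Keywords:* Asymmetric kernel; Bias reduction; Integrated absolute deviation; Parametric start; Superefficiency

## 1. Introduction

This paper asks whether the benefits of a parametric start can be obtained without a loss at some other density. Let $X_1,\dots,X_n$ be drawn from a density $f$ on $[0,1]$ or $\mathbb R_+$. On these supports we use, respectively, the beta and gamma kernels of Chen (1999, 2000),

$$
k(x,u)=\frac{u^{x/b}(1-u)^{(1-x)/b}}{\mathrm{Beta}\{x/b+1,(1-x)/b+1\}},\qquad
k(x,u)=\frac{u^{x/b}e^{-u/b}}{b^{x/b+1}\Gamma(x/b+1)} .
$$

A multiplicative bias correction turns an initial estimate $g$ into

$$
(\mathcal Cg)(x)=g(x)\,\frac1n\sum_{i=1}^n\frac{k(x,X_i)}{g(X_i)} .
$$

Given a parametric fit $f_{\hat\theta}$, four estimators arise. They are the ordinary asymmetric kernel density estimator $\mathcal C1$ ("AKDE"), the estimator $\mathcal Cf_{\hat\theta}$ of Hjort and Glad (1995, "HG"), the estimator $\mathcal C^21$ of Jones et al. (1995, "JLN"), and the estimator $\mathcal C^2f_{\hat\theta}$ of Jones et al. (1999, "JSH"). The last three were carried over to asymmetric kernels by Hagmann and Scaillet (2007), Hirukawa (2010) and Hirukawa and Sakudo (2019).

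Hirukawa and Sakudo (2019) compare the four by simulation. Their criteria include the integrated absolute deviation ("IAD") and the integrated absolute bias ("IAB"). They find no uniform winner, and advise using the parametric fit when a diagnostic detects no lack of fit. One would like a rule of this kind that is parametric when the model is right and never worse than the kernel estimator otherwise. The same goal motivates Olkin and Spiegelman (1987) and Mazo and Portier (2018).

Under squared error, aggregation essentially achieves this goal for bounded densities, since it yields oracle inequalities with leading constant one (Rigollet and Tsybakov, 2007); see also Brown et al. (1997). Under IAD, general selection methods guarantee a factor of three (Yatracos, 1985; Devroye and Lugosi, 2001). The factor becomes two if the output need not be one of the candidates (Bousquet et al., 2019). These factors are optimal for least favorable candidates (Chan et al., 2014; Bousquet et al., 2019). They do not say what must be paid, if anything, when the candidates are a given kernel estimator and a given parametric fit.

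We find that price exactly. The benchmark may be any of the four beta kernel estimators or the gamma AKDE. Under Assumptions 1–3 below, the following statements hold asymptotically.

1. An estimator that changes the leading bias of AKDE or JLN at even one model density is worse than that benchmark, by an explicit factor $\rho>1$, at some other density. A switching estimator attains the largest of these factors over the model, uniformly over all densities.
2. The leading variance can be removed on the whole model at no cost.
3. Switching to the parametric fit is free over all densities if and only if the benchmark has no leading bias on the model. HG and JSH have this property.
4. Let $m$ be the number of kernel steps in the benchmark. The full price of that switch is already paid when departures from the model have Hölder smoothness $m$. Under any greater smoothness, nothing is paid.

The reason is that data reveal local *means* of $f$, whereas absolute error rewards local *medians*. An undetectable oscillation can move the medians in the direction of the benchmark's bias. Hidden oscillations also underlie the lower bounds just cited, and we hide ours by Ingster's mixture method (Ingster and Suslina, 2003). The new elements are a risk formula valid for arbitrarily rough densities and a duality argument that matches the lower bound.

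Section 2 defines the switching estimator and proves the results. Section 3 gives numerical values and practical implications, and Section 4 concludes.

Throughout, $\|\cdot\|$ is the $L^1$ norm, $P_n$ is the empirical measure, and densities are identified with their measures. We write $Kh(x)=\int k(x,u)h(u)\,du$, and likewise for measures. The variable $Z$ is standard normal, with density $\phi$ and distribution function $\Phi$, and $C$ is a generic constant. We put $w(x)=x(1-x)$ for the beta kernel, $w(x)=x$ for the gamma kernel, and $Lh=w'h'+wh''/2$.

## 2. The switching estimator and its price

### 2.1. Definition

Fix a benchmark $\hat f$. Let $m=1$ for AKDE and HG, let $m=2$ for JLN and JSH, and set

$$
b=c\,n^{-2/(4m+1)},\qquad r_n=n^{-2m/(4m+1)},\qquad \epsilon_n=r_n/\log n ,
$$

where $c>0$ is fixed. Thus $r_n\asymp b^m$ and $nr_n^2\asymp b^{-1/2}$. Write $R(\bar f,f)=E_f\|\bar f-f\|$. The *price* of an estimator sequence $\bar f$ over a class $\mathcal F$ is

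$$
\Pi(\bar f,\mathcal F)=\limsup_{n\to\infty}\ \sup_{f\in\mathcal F}\ \frac{R(\bar f,f)}{\max\{R(\hat f,f),\,1/n\}} .
$$

We call $\bar f$ *free* over $\mathcal F$ if its price is at most one. The floor $1/n$ serves only to absorb events of negligible probability.

Let $\{f_\theta:\theta\in\Theta\}$ be the model, and let $\mathcal F_{\rm all}$ be the class of all densities on the support. Let $\mathcal F(s,\Delta)$ consist of the densities $f$ for which some $f-f_\theta$ has Hölder norm of order $s$ at most $\Delta$. Order one means bounded and Lipschitz.

We say that $\bar f$ has *leading bias* $v\in L^1$ at a density $p$ if, under $p$,

$$
r_n^{-1}\int h\,(\bar f-p)\to\int hv\quad\text{in probability, for every bounded measurable }h. \tag{1}
$$

For instance, (1) holds with $v=0$ whenever $\|\bar f-p\|=o_p(r_n)$. The condition also permits pointwise noise of order $r_n$.

The switching estimator is built in three steps.

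First, we partition the support. For the beta kernel, take the interval $[1/n,1-1/n]$ and $\Lambda(u)=\log\{u/(1-u)\}$. For the gamma kernel, take $[1/n,\log^2n]$ and $\Lambda(u)=\log u$. Divide the interval into $N=\lceil 1/(b\log^7n)\rceil$ *inner cells* of equal $\Lambda$-length $\ell\asymp b\log^8n$. Their ordinary lengths are at most $\ell\log^2n\to0$. The two remaining pieces of the support are the *end cells*. Summing over all cells $A$, define

$$
d_n(f,g)=\sum_A\Big|\int_A(f-g)\Big| .
$$

Second, we test the model. A given distribution on $N$ points can be tested against all distributions at $\ell^1$ distance at least $\epsilon$ with $C\sqrt N/\epsilon^2$ observations and error probabilities at most $1/3$, where $C$ is absolute (Valiant and Valiant, 2017). For $\epsilon=\epsilon_n$, the number of disjoint subsamples of that size is of order $\log^{3/2}n$. A majority vote therefore tests $f=f_\vartheta$ against $d_n(f,f_\vartheta)\ge\epsilon_n$ with error probabilities smaller than any power of $1/n$. Apply this test to each $\vartheta$ in an $n^{-3}$-net $\Theta_n\subset\Theta$ of polynomial size. Let $\mathcal E_n$ be the event that some $\vartheta\in\Theta_n$ with $|\vartheta-\hat\theta|\le\epsilon_n$ is accepted.

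Third, for a continuous map $\theta\mapsto v_\theta\in L^1$, we define

$$
\tilde f_v=\begin{cases}f_{\hat\theta}+r_nv_{\hat\theta}&\text{on }\mathcal E_n,\\ \hat f&\text{otherwise.}\end{cases}
$$

The main case is $\tilde f_0$, which switches to the parametric fit itself.

### 2.2. Convergence properties of the benchmarks

The following conditions are maintained.

**Assumption 1.** The observations are i.i.d., and $b$ is as in Section 2.1. The benchmark is one of the four beta kernel estimators or the gamma AKDE.

**Assumption 2.** $\Theta$ is a compact subset of a Euclidean space. With $F_\theta$ the distribution function of $f_\theta$,

$$
|\theta-\vartheta|\le C\|F_\theta-F_\vartheta\|_\infty,\qquad \|f_\theta-f_\vartheta\|+\|f_\theta-f_\vartheta\|_\infty\le C|\theta-\vartheta| .
$$

The estimator $\hat\theta$ lies in $\Theta$, and $\hat\theta-\theta=O_p(n^{-1/2})$ under each $f_\theta$.

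**Assumption 3.** **(i)** For the beta kernel, $f_\theta(x)$ is positive on $[0,1]\times\Theta$, and it is continuous there together with its first four $x$-derivatives. **(ii)** For the gamma kernel, the same holds on $(0,\infty)\times\Theta$ with two derivatives. In addition, for some $\alpha>0$ and $\gamma\in(0,1]$,

$$
f_\theta(x)\le Ce^{-\alpha x},\qquad |f^{(j)}_\theta(x)|\le Cx^{\gamma-j}e^{-\alpha x}\quad(j=1,2).
$$

These conditions restrict the model, not the true density. They cover, for example, the gamma family fitted by maximum likelihood over a compact rectangle with shapes above one.

Table 1 lists the bias coefficient $B_\theta$ and the constant $\kappa$ in the variance coefficient

$$
\sigma_\theta^2(x)=\frac{\kappa f_\theta(x)}{2\sqrt{\pi c\,w(x)}} .
$$

The value of $\kappa$ for $m=2$ is derived below. It differs from the value one stated by Hirukawa and Sakudo (2019). For JLN, this inflation was pointed out by Igarashi and Kakizawa (2020).

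**Table 1.** Bias and variance coefficients on the model.

| Benchmark | $m$ | $B_\theta$ | $\kappa$ |
|---|---|---|---|
| AKDE | 1 | $c\,Lf_\theta$ | $1$ |
| HG | 1 | $0$ | $1$ |
| JLN | 2 | $-c^2f_\theta\,L(Lf_\theta/f_\theta)$ | $4-8/\sqrt6+1/\sqrt2$ |
| JSH | 2 | $0$ | $4-8/\sqrt6+1/\sqrt2$ |

For $U\in L^1$, define

$$
\Psi_\theta(U)=\int E\,|B_\theta(x)+\sigma_\theta(x)Z-U(x)|\,dx .
$$

This is at least $\|\sigma_\theta\|E|Z|$ and at least $\|U\|-\|B_\theta\|$. Hence $\Psi_\theta(U)\asymp1+\|U\|$. The value $\Psi_\theta(0)$ is the classical asymptotic $L^1$ error (Devroye and Györfi, 1985). The next proposition extends that formula to every density, however rough, that the cells cannot separate from the model.

**Proposition 1.** *Let Assumptions 1–3 hold, let $\theta_n\to\theta$, and let $f_n$ be densities with $d_n(f_n,f_{\theta_n})=o(r_n)$. Put $U_n=(f_n-f_{\theta_n})/r_n$. Under $f_n$, outside an event of probability $O(n^{-3})$,*

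$$
\|\hat f-f_n\|=\{1+o(1)\}\,r_n\Psi_\theta(U_n), \tag{2}
$$

*with a nonrandom bound on the $o(1)$ term. For HG and JSH, (2) is asserted on $\{|\hat\theta-\theta_n|\le C\epsilon_n\}$, for any fixed $C$. For AKDE and JLN, we also have $R(\hat f,f_n)\sim r_n\Psi_\theta(U_n)$.*

**Proof.** Write $p=f_{\theta_n}$, $f=f_n$ and $e_n=r_n+\|f-p\|\asymp r_n\Psi_\theta(U_n)$. Call a random function *negligible* if its norm is $o(e_n)$ outside an event of probability $O(n^{-3})$. We repeatedly use $n^{-1/2}\log n=o(r_n)$. Until the last paragraph of the proof, the start is $g=1$ for AKDE and JLN, and $g=p$ for HG and JSH.

*Step 1: kernel bounds.* We have $k(x,u)=k(x,x)e^{-D(x,u)/b}$. For the gamma kernel,

$$
D(x,u)=x\log(x/u)-x+u\ge(\sqrt x-\sqrt u)^2 .
$$

For the beta kernel, $D$ is this expression plus the same expression at $(1-x,1-u)$. Stirling's formula gives $k(x,x)\le C\min\{b^{-1},(bw(x))^{-1/2}\}$. It also gives, for fixed interior $x$ and $h=\sqrt{bw(x)}$,

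$$
h\,k(x+hy,\,x+hz)\to\phi(y-z). \tag{3}
$$

Integrating in the variable $\sqrt x$, and also in $\sqrt{1-x}$ for the beta kernel, we obtain

$$
\int k(x,u)\,dx\le C,\qquad \int k(x,u)|x-u|\,dx\le C\sqrt{b(1+u)} .
$$

Call a sequence of kernels $H(x,u)$ *stable* if $\sup_u\|H(\cdot,u)\|\le C$ and $\|H(\cdot,u)-H(\cdot,u')\|\to0$ uniformly over $u,u'$ in a common inner cell. We have

$$
\partial k(x,u)/\partial\Lambda(u)=k(x,u)(x-u)/b \tag{4}
$$

and $\ell b^{-1/2}\log n\to0$. Hence $k$ is stable, and so is $k(x,u)/g(u)$.

*Step 2: coupling.* Construct i.i.d. pairs $(X_i,X_i')$ with marginals $f$ and $p$. Make the two coordinates equal on the common mass $\min(f,p)$, and match the remaining mass within cells as far as possible. They then differ with probability at most $\|f-p\|$, and lie in different cells with probability at most $d_n(f,p)$. The end cells have $p$-mass $O(1/n)$. So, for stable $H$,

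$$
E\|H(\cdot,X_i)-H(\cdot,X_i')\|\le o(1)\|f-p\|+C\{d_n(f,p)+1/n\}=o(e_n). \tag{5}
$$

By Hoeffding's inequality, $\int H\,d(P_n-P_n')$ is negligible, where $P_n'$ is the empirical measure of the $X_i'$.

*Step 3: linearization.* Put $q=p/g$ and $a=Kq$, so that $\|a-q\|_\infty\to0$ in the beta case. We claim that

$$
\mathcal C^mg=p_b+\int H(\cdot,u)\,d(P_n-p)(u)+\text{a negligible term}, \tag{6}
$$

with $H$ stable. For $m=1$ this is exact, with $p_b=ga$ and $H(x,u)=g(x)k(x,u)/g(u)$.

Let $m=2$, so that the kernel is the beta kernel and $b\asymp n^{-2/9}$. Put $\nu=(P_n-p)/g$ and $\delta=K\nu$, and define the linear map $W\nu=K(\nu/a)-K(qa^{-2}K\nu)$. Expanding $1/(a+\delta)$ gives the identity

$$
\frac{\mathcal C^2g}{g}=aK(q/a)+\{\delta K(q/a)+aW\nu\}+\delta W\nu+(a+\delta)(Q_2-Q_1), \tag{7}
$$

where

$$
Q_1=K(\nu\delta/a^2),\qquad Q_2=K\Big(\frac{\delta^2\,P_n}{g\,a^2(a+\delta)}\Big).
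$$

The first two terms of (7) give $p_b=gaK(q/a)$ and

$$
H(x,u)=\frac{g(x)}{g(u)}\Big[\Big\{K(q/a)(x)+\frac{a(x)}{a(u)}\Big\}k(x,u)-a(x)\int k(x,y)\frac{q(y)}{a(y)^2}k(y,u)\,dy\Big].
$$

This kernel is stable by Step 1.

To treat the other terms, split $\nu$ into $\nu_0=(f-p)/g$ and $\nu_1=(P_n-f)/g$, and put $\delta_j=K\nu_j$. By (5), $\|\delta_0\|=o(e_n)$. Each inner cell satisfies $\int_Ap\le C\ell\inf_Aw$, and $du=w\,d\Lambda$. The coupling and (4) therefore give, uniformly in $x$,

$$
|\delta_0(x)|\le C\ell\int k(x,u)\Big(1+\frac{|x-u|}b\Big)du+\frac{C\{d_n(f,p)+1/n\}}b\le C\ell b^{-1/2}+o(1)\to0 .
$$

Consequently $\int f|\delta_0|\le C\|\delta_0\|+\|f-p\|\,\|\delta_0\|_\infty=o(e_n)$. Also, $k(x,\cdot)/g$ has total variation $O(1/b)$. By the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities, outside an event of probability $O(n^{-3})$,

$$
\int|\delta_0|\,dP_n=o(e_n),\qquad \|\delta_1\|_\infty^2\le \frac{C\log^2n}{nb^2}=o(r_n).
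$$

When these bounds hold, $a+\delta$ is bounded above and away from zero, and $\|W\nu\|_\infty=O(1)$. It follows that $Q_2$, $\delta_0W\nu$, $\delta_1W\nu_0$, $K(\nu\delta_0/a^2)$ and $K(\nu_0\delta_1/a^2)$ are negligible.

Only $\delta_1W\nu_1$ and $K(\nu_1\delta_1/a^2)$ remain. At each $x$, either one has the form $V(x)=n^{-2}\sum_{i,j}h_x(X_i,X_j)$, with $h_x$ centered in both arguments and bounded by $C/b^2$. In the expansion of $EV(x)^{54}$, every term in which some index occurs exactly once vanishes. Thus $E\|V\|^{54}\le C(nb^2)^{-54}=O(n^{-30})$, and $P(\|V\|>n^{-1/2})=O(n^{-3})$. This proves (6).

*Step 4: bias.* We show that $\|p_b-p-r_nB_\theta\|=o(r_n)$. For HG and JSH, $p_b=p$.

For the beta kernel, the first four moments of $u-x$ have the form $b\pi_1(x)+b^2\pi_2(x)+O(b^3)$ with polynomials $\pi_1,\pi_2$, and the sixth is $O(b^3)$. Taylor's formula gives, uniformly,

$$
Kp=p+bLp+b^2L_2p+o(b^2),
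$$

where $L_2$ is a fourth-order operator with polynomial coefficients. This settles AKDE. It also gives $p/Kp=1-bLp/p+b^2\chi+o(b^2)$, with $\chi$ in a bounded equicontinuous family. Hence, for JLN,

$$
p_b-p=Kp\,\{K(p/Kp)-p/Kp\}=-b^2p\,L(Lp/p)+o(b^2).
$$

For the gamma kernel, $u-x$ has mean $b$, second moment $bx+2b^2$ and fourth moment $O\{(bx+b^2)^2\}$. So $(Kp-p)/b\to Lf_\theta$ pointwise. Treating $u\ge x/2$ and $u<x/2$ separately, Assumption 3 gives

$$
|p(u)-p(x)-p'(x)(u-x)|\le Cx^{\gamma-2}(u-x)^2e^{-\alpha\min(u,x)} .
$$

Moreover, $\int e^{-tu}k(x,u)\,du\le e^{-tx/2}$ when $0\le bt\le1$. By Cauchy–Schwarz, $|Kp-p|\le Cbx^{\gamma-1}e^{-\alpha x/2}$ for $x\ge b$. The same bound holds for $x<b$, because $p$ is $\gamma$-Hölder and so $|Kp-p|\le Cb^\gamma$ there. Dominated convergence completes the step.

*Step 5: noise.* Put $S=\int H\,d(P_n'-p)$. By Steps 2–4, $\hat f-f$ equals $r_n(B_\theta-U_n)+S$ up to a negligible term.

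Fix an interior $x$. By (3) and Scheffé's lemma, $hH(x,x+h\,\cdot)$ converges in $L^1$ to $\phi$ if $m=1$, and to $2\phi-\phi*\phi$ if $m=2$. The convergence also holds in $L^2$, since $\sup_u|H(x,u)|\le C/h$ by Step 1. The squared $L^2$ norm of the limit is $\kappa/(2\sqrt\pi)$. The summands of $S(x)$ are $O(r_n^2)$, so $S(x)/r_n$ converges in law to $\sigma_\theta(x)Z$.

The standard deviation of $S(x)/r_n$ is at most $Cw(x)^{-1/4}$, with an extra factor $e^{-\alpha x/4}$ in the gamma case. This bound is integrable. Hence the 1-Wasserstein distance between $S(x)/r_n$ and $\sigma_\theta(x)Z$ tends to zero in $L^1(dx)$, and

$$
E\|r_n(B_\theta-U_n)+S\|=r_n\Psi_\theta(U_n)+o(r_n).
$$

Changing one $X_i'$ changes this norm by at most $C/n$. The bounded differences inequality now yields (2).

Finally, suppose that $|\hat\theta-\theta_n|\le C\epsilon_n$. Replacing the start $p$ by $f_{\hat\theta}$ multiplies HG and JSH by $1+O(\epsilon_n)$, uniformly in $x$, which preserves (2). The assertion about $R$ follows from the sure bounds $\|\mathcal C1\|\le C$ and $\|\mathcal C^21\|\le Cn/b$. The latter uses $(\mathcal C1)(X_i)\ge k(X_i,X_i)/n\ge1/n$. ∎

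### 2.3. The exact price

For real $B,v$, for $\sigma\ge0$ and for $t\ge1$, let $\psi(y)=E|B+\sigma Z-y|$ and

$$
G_t(B,\sigma,v)=\sup\big\{E[\,|Y-v|-t\psi(Y)\,]:\ Y\text{ finitely valued},\ EY=0\big\}.
$$

The variable $Y$ describes the values of a hidden oscillation near a point. For $v\in L^1$, define

$$
\rho_\theta(v)=\inf\Big\{t\ge1:\ \int G_t\{B_\theta(x),\sigma_\theta(x),v(x)\}\,dx\le0\Big\}. \tag{8}
$$

**Lemma 1.** **(i)** *$G_t$ is Lipschitz in $(B,\sigma,v)$ and vanishes at the origin. For each $(B,\sigma,v)$ there is $\mu$ with $|\mu|\le t-1$ such that*

$$
|y-v|\le t\psi(y)+G_t(B,\sigma,v)+\mu y\qquad\text{for all }y. \tag{9}
$$

*With $I=\phi\circ\Phi^{-1}$ and $I(0)=I(1)=0$,*

$$
G_t(B,\sigma,v)=\min_{|\mu|\le t-1}\ \max_{\pm}\Big\{\pm(B-v)-\mu B-2t\sigma I\Big(\frac{t+1\mp\mu}{2t}\Big)\Big\}. \tag{10}
$$

**(ii)** *The infimum in (8) is finite and attained. It equals one if and only if $v=B_\theta$ a.e.*

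**(iii)** *Suppose that $\lambda=\|B_\theta\|/\|\sigma_\theta\|>0$, and let $z_\lambda>0$ solve $\phi(z)=\lambda\{\Phi(z)-1/2\}$. Then*

$$
\frac1{\Phi(z_\lambda)}\le\rho_\theta(0)\le1+\frac{\|B_\theta\|}{\Psi_\theta(0)}<2 . \tag{11}
$$

**Proof.** The first two assertions follow from the definition. Since $|y-v|\le\psi(y)+|B-v|$, Jensen's inequality gives

$$
G_t\le|B-v|-(t-1)\psi(0). \tag{12}
$$

The number $G_t$ is the value at zero of the least concave majorant of $|y-v|-t\psi(y)$, a function bounded above. A supporting line at zero gives (9), and letting $y\to\pm\infty$ shows that $|\mu|\le t-1$. Hence

$$
G_t=\min_{|\mu|\le t-1}\ \sup_y\{|y-v|-t\psi(y)-\mu y\}.
$$

Differentiation gives $\sup_y\{zy-\psi(y)\}=zB-2\sigma I\{(1+z)/2\}$ for $|z|\le1$. This proves (10).

Inequality (12) yields $\rho_\theta(v)\le1+\|B_\theta-v\|/\Psi_\theta(0)$. As $t$ decreases to $t_0$, $G_t$ increases to $G_{t_0}$, so the infimum is attained by monotone convergence. For $1\le t\le2$, the arguments of $I$ in (10) lie in $[1/t,1]$, where $I$ decreases. Thus

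$$
G_t\ge|B-v|-(t-1)|B|-2t\sigma I(1/t).
$$

Taking $t=1$ completes (ii). For (iii), $\Psi_\theta(0)>\|B_\theta\|$ gives $\rho_\theta(0)<2$. Take $v=0$ and $t=\rho_\theta(0)=1/\Phi(z)$ in the last display and integrate. The result is $\lambda\{\Phi(z)-1/2\}\le\phi(z)$, that is, $z\le z_\lambda$. ∎

We can now state the main result.

**Theorem 1.** *Let Assumptions 1–3 hold.*

**(a)** *Let the benchmark be AKDE or JLN. If an estimator $\bar f$ has leading bias $v\ne B_\theta$ at some $f_\theta$, then*

$$
\Pi\{\bar f,\mathcal F(s,\Delta)\}\ge\rho_\theta(v)>1\qquad\text{for all }0<s\le m\text{ and }\Delta>0 .
$$

**(b)** *For every benchmark, $P(\mathcal E_n)\to1$ and $\|\tilde f_v-f_\theta-r_nv_\theta\|=o_p(r_n)$ under each $f_\theta$. In particular, $\tilde f_v$ has leading bias $v_\theta$ there. Moreover,*

$$
\Pi(\tilde f_v,\mathcal F_{\rm all})\le\sup_{\theta\in\Theta}\rho_\theta(v_\theta).
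$$

**(c)** *For every benchmark, $\tilde f_0$ is free over $\mathcal F(s,\Delta)$ for all $s>m$ and $\Delta>0$.*

**Proof of (a).** Write $p=f_\theta$ and fix $1\le t<\rho_\theta(v)$, so that the integral in (8) is positive.

*The alternatives.* Approximate $(B_\theta,\sigma_\theta,v)$ in $L^1$ by step functions supported on finitely many intervals within a compact subset of the interior. Choose a nearly optimal $Y$ on each interval. Approximate its probabilities by multiples of a common $1/T$, and recenter it. By Lemma 1(i), this gives step functions $y_1,\dots,y_T$ on those intervals with $\sum_jy_j=0$ and

$$
\frac1T\sum_{j=1}^T\{\|y_j-v\|-t\Psi_\theta(y_j)\}>0. \tag{13}
$$

Divide each interval into $M=\lfloor c_1/b\rfloor$ equal blocks, and each block into $T$ equal slots. Choose $\eta\in C_c^\infty(0,1)$ with $0\le\eta\le1$ and $\int\eta\ge1-\varepsilon$. Let $\eta_n$ consist of one horizontally rescaled copy of $\eta$ in each slot.

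Independently for each block, draw a shift $\omega$ uniformly modulo $T$, and put $U=y_{j+\omega}\eta_n$ on the $j$th slot. Put $U=0$ outside the blocks. Then $U$ integrates to zero on every block. For fixed $x$, $U(x)$ is uniform on the list $y_1(x)\eta_n(x),\dots,y_T(x)\eta_n(x)$, and so has mean zero.

For large $n$, $f_U=p+r_nU$ is a density. The Hölder norm of order $m$ of $r_nU$ is at most $Cr_nM^m\le Cc_1^m$. Hence $f_U\in\mathcal F(s,\Delta)$ once $c_1$ is small enough.

*Risk of the benchmark.* Each cell cuts at most two blocks, so $d_n(f_U,p)\le Cr_nN/M=o(r_n)$. Proposition 1 applies to every sequence of shifts, and therefore uniformly in the shifts. It gives $R(\hat f,f_U)\asymp r_n$ and

$$
r_n^{-1}E_UR(\hat f,f_U)\le\frac1T\sum_j\Psi_\theta(y_j)+C\varepsilon+o(1), \tag{14}
$$

where $C$ depends only on the $y_j$.

*Risk of the competitor.* Let $\bar P$ be the law of the sample averaged over $U$, and let $P$ be its law under $p$. For an independent copy $U'$, the integral $\int UU'/p$ is a sum of $O(M)$ independent centered terms, each $O(1/M)$. By Hoeffding's lemma,

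$$
E_P\Big(\frac{d\bar P}{dP}\Big)^2=E\Big(1+r_n^2\int\frac{UU'}p\Big)^n\le\exp(Cn^2r_n^4/M)=O(1).
$$

Thus convergence in $P$-probability implies convergence in $\bar P$-probability.

The posterior law of the shifts is a product over blocks. Within a block, the log-likelihood of a given shift is the sum of $\log\{1+r_nU(X_i)/p(X_i)\}$ over the observations in that block. Under $P$, its summands are $O(r_n)$, and its mean and variance are $O(nr_n^2/M)=O(\sqrt b)$. By Bernstein's inequality, all these log-likelihoods are simultaneously at most $b^{1/8}$ in absolute value, with probability tending to one. In that case every shift has posterior probability at least $\{1-o(1)\}/T$.

Put $V=(\bar f-p)/r_n$. On this event, the posterior mean of $\|V-U\|$ is at least $1-o(1)$ times

$$
\frac1T\sum_j\|V-y_j\eta_n\|\ \ge\ \frac1T\sum_j\|v-y_j\|+\int h\,(V-v)-C\varepsilon ,
$$

where $h=T^{-1}\sum_j\operatorname{sign}(v-y_j)$. The function $h$ is bounded and does not depend on $n$. By (1), the integral tends to zero in $P$-probability, hence in $\bar P$-probability. Since the loss is nonnegative,

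$$
\liminf_{n\to\infty} r_n^{-1}E_UR(\bar f,f_U)\ge\frac1T\sum_j\|v-y_j\|-C\varepsilon . \tag{15}
$$

For small $\varepsilon$, (13)–(15) imply that for all large $n$ some $f_U$ satisfies $R(\bar f,f_U)>tR(\hat f,f_U)$. Now let $t$ increase to $\rho_\theta(v)$.

**Proof of (b).** The laws of the sample under $f_\theta$ and under the nearest net point differ by $O(n^{-2})$ in total variation. So, with probability tending to one, that point is accepted and lies within $\epsilon_n$ of $\hat\theta$. The assertions on the model follow.

To bound the price, let $f_n$ be any sequence of densities. Outside an event of probability $O(n^{-3})$, every accepted $\vartheta$ satisfies $d_n(f_n,f_\vartheta)<\epsilon_n$. Events of this probability add only $O(n^{-3})$ to the excess risk, because $\tilde f_v$ either equals $\hat f$ or has bounded loss. We discard them.

If no net point satisfies that inequality, then $\tilde f_v=\hat f$. Passing to subsequences, we may therefore assume that $d_n(f_n,f_{\theta_n})<\epsilon_n$ for some $\theta_n\to\theta$. For an accepted $\vartheta$, Assumption 2 gives

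$$
C^{-1}|\vartheta-\theta_n|\le\|F_\vartheta-F_{\theta_n}\|_\infty\le2\epsilon_n+C\ell\log^2n\,|\vartheta-\theta_n|+O(1/n).
$$

Hence $|\hat\theta-\theta_n|\le C\epsilon_n$ on $\mathcal E_n$. With $U_n=(f_n-f_{\theta_n})/r_n$, it follows that on $\mathcal E_n$

$$
r_n^{-1}\|\tilde f_v-f_n\|\le\|U_n-v_\theta\|+o(1). \tag{16}
$$

Replace $B_\theta,\sigma_\theta,v_\theta$ by their averages on the inner cells and by zero on the end cells. This changes them by $o(1)$ in $L^1$. On each cell, apply (9) with $t=\rho_\theta(v_\theta)$ and $y=U_n(x)$. The multiplier $\mu_n(x)$ is constant on cells, so

$$
\Big|\int\mu_nU_n\Big|\le(t-1)\,d_n(f_n,f_{\theta_n})/r_n\to0 .
$$

Integrating (9) and using Lemma 1(i)–(ii), we get

$$
\|U_n-v_\theta\|\le\rho_\theta(v_\theta)\Psi_\theta(U_n)+o(1).
$$

By (16) and Proposition 1, $\|\tilde f_v-f_n\|\le\{\rho_\theta(v_\theta)+o(1)\}\|\hat f-f_n\|$ on $\mathcal E_n$. Off $\mathcal E_n$ the two estimators coincide. Taking expectations proves (b).

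**Proof of (c).** We may assume that $m<s<m+1$. Argue as in (b), with $f_n\in\mathcal F(s,\Delta)$. By (2) and (16), it suffices to show that $\zeta=f_n-f_{\theta_n}$ has norm $o(r_n)$.

The end cells contribute at most $\epsilon_n+O(1/n)$. Group the inner cells into runs $J$ of between $m+1$ and $2m+1$ consecutive cells. Ratios of cell lengths within a run tend to one uniformly. A polynomial $\pi$ of degree at most $m$ whose integrals over $m+1$ cells vanish is zero. By scaling and compactness, $\int_J|\pi|\le C\sum_{A\subset J}|\int_A\pi|$. Consequently,

$$
\sum_J\int_J|\zeta|\le C\epsilon_n+C\sum_J\inf_\pi\int_J|\zeta-\pi| .
$$

Now $\zeta$ is a function of bounded Hölder norm plus a difference of two model densities. By Taylor's formula, the former contributes $O\{(\ell\log^2n)^s\log^2n\}$ to the last sum, and the latter $O(\ell^{m+1})$. In the gamma case, this uses that a run near $x$ has length $O(\ell x)$ and that $x^2|f_\theta''(x)|\le Cx^\gamma e^{-\alpha x}$. Both contributions are $o(b^m)=o(r_n)$. ∎

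Call an estimator *parametric on the model* if, under each $f_\theta$, it equals $f_{\hat\theta}$ with probability tending to one. Such an estimator has leading bias zero on the model. Theorem 1 and Lemma 1 therefore give the following answer to the question posed in Section 1.

**Corollary 1.** *Under Assumptions 1–3, there is an estimator that is parametric on the model and free over $\mathcal F_{\rm all}$ if and only if $B_\theta=0$ for every $\theta$. Otherwise, the smallest price among estimators that are parametric on the model is exactly $\sup_\theta\rho_\theta(0)$. This value is the same over $\mathcal F_{\rm all}$ and over every $\mathcal F(s,\Delta)$ with $s\le m$, and $\tilde f_0$ attains it.*

The unfavorable densities in Theorem 1(a) depend on $n$. When the bias is removed at all smooth densities, the loss also appears at fixed ones.

**Corollary 2.** *Let the benchmark be the beta AKDE with $b=cn^{-2/5}$. Let $\mathcal D$ be the space of positive $C^1$ densities on $[0,1]$, with the $C^1$ topology. Suppose that $\bar f$ has leading bias zero at every $C^\infty$ density in $\mathcal D$. Then, for all $f$ in a dense $G_\delta$ subset of $\mathcal D$,*

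$$
\limsup_{n\to\infty} R(\bar f,f)/R(\hat f,f)\ge2 .
$$

**Proof.** Let $O_j$ be the set of $f$ such that $R(\bar f,f)>(2-1/j)R(\hat f,f)$ for some $n\ge j$. The left side is lower semicontinuous in $f$ by Fatou's lemma, and the right side is continuous. So $O_j$ is open.

Adding $i^{-3/2}\sin(2\pi ix)$ to a smooth density in $\mathcal D$, for a large integer $i$, changes it little in $C^1$ and makes $\lambda$ arbitrarily large. Moreover, $1/\Phi(z_\lambda)\to2$ as $\lambda\to\infty$. The smooth alternatives in the proof of Theorem 1(a), applied to a one-point model, now show that $O_j$ is dense. Baire's theorem completes the proof. ∎

Three comments help to interpret these results.

First, the usual role of a parametric start is to remove the bias and leave the variance. Over all densities, it is the opposite use that is free. Taking $v_\theta=B_\theta$ in Theorem 1(b) removes all noise of order $r_n$ on the model at a price of at most one. For AKDE this amounts, up to $o(r_n)$, to reporting the smoothed fit $Kf_{\hat\theta}$ on $\mathcal E_n$.

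Second, Corollary 1 gives a decision-theoretic meaning to the property for which HG and JSH were designed. Having no leading bias under correct specification is exactly what allows a benchmark to be replaced by the parametric fit without loss elsewhere.

Third, the threshold $s=m$ is where Ingster's testing rate $n^{-2s/(4s+1)}$ equals $r_n$. It is half the smoothness for which the benchmark is tuned. A similar halving occurs for adaptive confidence sets (Robins and van der Vaart, 2006).

## 3. Size of the price and practical implications

### 3.1. Numerical values

The constant $\rho_\theta(0)$ can be computed from (8) and (10). The simpler lower bound in (11) depends only on $\lambda$, the asymptotic IAB divided by the integrated asymptotic standard deviation. Table 2 gives some values.

**Table 2.** Lower bounds on the price of removing the leading bias, rounded down.

| $\lambda$ | 0.25 | 0.5 | 1 | 2 | $\to\infty$ |
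|---|---|---|---|---|---|
| $1/\Phi(z_\lambda)$ | 1.05 | 1.12 | 1.26 | 1.47 | $\to2$ |

Consider the first design of Hirukawa and Sakudo (2019), a gamma density with shape $1.5$ and scale $1$. Take the gamma AKDE with $c=\sqrt{1.5}$, the population value of their rule of thumb. Then $B_\theta=c(xf_\theta)''/2$ and $\sigma_\theta^2=e^{-x}/(\pi\sqrt c)$. Hence $\|B_\theta\|\approx0.858$, $\|\sigma_\theta\|\approx1.073$ and $\lambda\approx0.80$, which gives $\rho_\theta(0)>1.21$. For large $n$, any method that removes the leading bias at this density has a mean IAD at least 21% above that of AKDE at some small Lipschitz perturbation of it.

### 3.2. Implications for choosing an estimator

When IAD is the criterion, the theory supports the following advice in large samples.

1. A user of beta kernel HG or JSH can switch to the parametric fit after the test of Section 2.1, with no assumption on the true density.
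2. A user of AKDE, or of beta kernel JLN, can do the same if departures from the model have Hölder smoothness above one or two, respectively.
3. Without such smoothness, that user must either accept the price or keep the leading bias and remove only the variance.

These conclusions concern the binned test defined here, whose logarithmic factors were chosen to simplify the proofs. We make no claim about its finite-sample performance or about pointwise $\pm1.96$ bands.

## 4. Conclusion

For the benchmarks and models of Assumptions 1–3, this paper has found the asymptotic cost of using a parametric start under absolute error. Relative to AKDE and JLN, any change of the leading bias has a price above one, and a switching estimator attains the smallest possible price. Removing the leading variance is free. So is switching to the parametric fit when the benchmark has no leading bias on the model, or when departures from the model have smoothness above $m$. The competitors in the lower bound are unrestricted. Bias-corrected gamma kernel benchmarks and benchmarks with data-driven smoothing parameters are not covered.
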